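# A Sharp Cost–Communication Law for Linear Quadratic Mean-Field Consensus with Common Noise at Polynomial Packet Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical linear agents in continuous time that minimize a quadratic consensus cost under nondegenerate individual and common Brownian noise. Each agent observes its own state. It hears the others through a delay-free broadcast network with an arbitrarily fine clock, on which silence is free and is detected without error. The network carries $K$ packets per unit time, where $K=N^{\beta+o(1)}$, $0<\beta\le1$ and $K=O(N)$. Under controllability and observability, we prove that the least average cost per agent, over all schedulers, encoders and controllers, exceeds the full-information optimum by $(c(\beta)+o(1))\log K/K$, with $c(\beta)$ explicit. For scalar agents, optimal event triggering divides the excess cost of the best time-triggered design asymptotically by $2\varphi/\sin2\varphi$, where $\varphi(\tan\varphi-\varphi)=2\pi^2/\beta$. This factor is about $22.1$ when every agent transmits at a fixed positive frequency. The lower bound allows packets of unlimited size, while the optimal scheme needs only blank packets. The law therefore also holds when packet contents cross an additive white Gaussian noise (AWGN) channel. With the communication protocol held fixed, the resulting controls form an $O(\log K/K)$-Nash equilibrium against fully informed deviations.

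## I. Introduction

Vehicle fleets, sensor networks and populations of flexible loads coordinate over media that carry a limited number of packets. Their designers need to know how much performance a given packet rate can buy, and which agents should use those packets.

Aggarwal, Zaman and Başar [1] brought this question into mean-field game (MFG) theory [2], [3]. They study a consensus game in which each agent has a fixed threshold scheduler and an AWGN link. Their simulations show the average cost per agent rising as transmissions become rarer. The best possible curve of cost against transmission frequency is left open, as is the scheduler that attains it.

In [1] the mean field is deterministic, so nobody has to be told its value. We study the question when the mean field itself must be communicated. A common disturbance makes it random, and each agent sees that disturbance only through its own noisy state. We determine the optimal curve to leading order at all polynomial packet rates, up to a fixed frequency per agent.

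**Related Work:** For a single scalar integrator, event triggering improves on periodic sampling by a factor of three [4]. Scheduling over a single noisy channel is studied in [5]. In consensus networks with independent noises, level triggering becomes worse than periodic sampling once there are enough agents [6]. Sampling $k$ agents gives a $\tilde O(k^{-1/2})$ approximate equilibrium in the cooperative model of [7]. The rate–cost bounds of [8] and the causal CEO bounds of [9] count bits, so they do not constrain a scheme that is charged per packet. Censoring [10] and level-triggered sampling [11] have been analyzed for static detection and estimation. We know of no published sharp cost law for a population and a packet rate that grow together polynomially.

Several of our ingredients have earlier sources. Selecting extreme Gaussian samples gains a logarithmic factor in static estimation [12], [13]. Van Trees arguments for interactive protocols appear in [14]. Tree decompositions of a running sum come from private continual counting, where $\pi$ also enters the sharp constants [15], [16]. The spectral asymptotics of the Hilbert matrix are known [17], [18], and we prove the form that we need. The use of packet timing to carry data is studied in [19].

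**Contribution:** For the model of Section II, under Assumption 1, we prove that the least excess cost per agent is

$$
D(N,K)=\big(c(\beta)+o(1)\big)\frac{\log K}{K},\tag{1}
$$

$$
c(\beta)=\min\Big\{\sum_{a=1}^d\mu_a\frac{\sin2\varphi_a}{2\varphi_a}\ :\ \varphi\in[0,\tfrac\pi2)^d,\ \ \sum_{a=1}^d\varphi_a(\tan\varphi_a-\varphi_a)\le\frac{2\pi^2}{\beta}\Big\}.\tag{2}
$$

Here $d$ is the state dimension, and the weights $\mu_a$ come from one Riccati equation. For time-triggered protocols the sharp constant is $\sum_a\mu_a$. Neither constant depends on the strength of the common noise.

The lower bound (Theorem 1) accounts for the information in contents, timing, sender identity and silence. The matching scheduler (Theorem 2) lets an agent transmit when its innovation path has been unusual on every time scale of a long hierarchy. Theorem 3 gives the approximate Nash property for deviations in control.

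Our model differs from [1] in four respects: time is continuous, there is common noise, the agents are identical, and the network connects agents to each other rather than each plant to its own controller.

Section II formulates the game. Section III contains the theorems and proofs. Section IV evaluates the constant, and Section V concludes.

**Notations:** A prime denotes transposition, $|x|$ is the Euclidean norm, and $|x|_S^2=x'Sx$. We write $\|M\|$ for the operator norm and $\|\xi\|_q$ for the $L^q$ norm of a random vector. A bar denotes an average over agents. Logarithms are natural. The constant $C$ may change from line to line and never depends on $N$ or $K$. For $\varphi\in[0,\pi/2)$, put

$$
\theta(\varphi)=\frac{\sin^2\varphi}{\pi^2},\qquad \Theta(\varphi)=\frac{2\varphi}{\sin2\varphi},\qquad \mathcal E(\varphi)=\frac{\varphi(\tan\varphi-\varphi)}{2\pi^2}.
$$

The function $\Theta$ increases from $\Theta(0)=1$ to infinity, and

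$$
\theta(\varphi)\Theta(\varphi)-\varphi^2/\pi^2=2\mathcal E(\varphi).\tag{3}
$$

For a vector $\varphi$ we abbreviate $\theta_a=\theta(\varphi_a)$ and $\Theta_a=\Theta(\varphi_a)$.

## II. Problem Formulation

The state $X^i_t\in\mathbb R^d$ of agent $i\in\{1,\dots,N\}$ obeys

$$
dX^i_t=(AX^i_t+BU^i_t)\,dt+\Sigma_0^{1/2}d\tilde W^0_t+\Sigma^{1/2}d\tilde W^i_t,\qquad X^i_0=0,
$$

where $\tilde W^0,\dots,\tilde W^N$ are independent standard Brownian motions. Its cost is

$$
J_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(|X^i_t-\bar X_t|_Q^2+|U^i_t|_R^2\big)dt .
$$

The average cost per agent, $J$, is the same expression with the integrand averaged over $i$.

**Assumption 1.**

(i) The matrices $R,\Sigma,\Sigma_0$ are positive definite and $Q\succeq0$. The pair $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.

(ii) As $N\to\infty$, $K=O(N)$ and $\log K/\log N\to\beta\in(0,1]$.

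Let $P\succ0$ solve $A'P+PA-PBR^{-1}B'P+Q=0$, and put $\Pi=R^{-1}B'P$. The matrix $A_c=A-B\Pi$ is Hurwitz, although $A$ need not be. Choose $\Omega$ such that

$$
\Omega\Omega'=\Sigma,\qquad \Omega'\Pi'R\Pi\Omega=\operatorname{diag}(\mu_1,\dots,\mu_d).
$$

This defines the weights in (2). The dynamics become

$$
dX^i=(AX^i+BU^i)\,dt+\Omega\,dY^i,\qquad Y^i=Z+W^i .
$$

Here the $W^i$ are independent standard Brownian motions, and $Z$ is an independent Brownian motion with covariance matrix $\Gamma\succ0$. Agent $i$ recovers $Y^i$ from its own state and controls, so we write its strategy in terms of $Y^i$.

A *protocol* specifies a clock period $\delta>0$, which may be arbitrarily small, and a public random seed independent of the noises. The ticks $k\delta$ are assigned to the agents cyclically. At each tick its owner either stays silent or broadcasts one packet, whose message lies in an arbitrary standard Borel space. Let $\mathcal G_t$ be generated by the seed and the outcomes of all ticks up to $t$. Let $\mathcal F_t$ be generated by the seed and all noises up to $t$. Table I gives the information structure.

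| Entity | Information at time $t$ | Output |
|---|---|---|
| Scheduler and encoder of agent $i$ | $\mathcal G_{t-}$ and $Y^i_{[0,t]}$ | silence or a message |
| Controller of agent $i$ | $\mathcal G_t$ and $Y^i_{[0,t]}$ | $U^i_t$ |
| Fully informed controller | $\mathcal F_t$ | $U^i_t$ |

*Table I. Information structure.*

A protocol has *rate at most $K$* if the expected number of packets in $[0,T]$ is at most $KT+o(T)$. It is *time-triggered* if the decision to transmit depends only on $\mathcal G_{t-}$. This class includes periodic sampling and adaptive polling. A protocol is *blank* if all its packets carry the same message.

Controls are *admissible* if they are progressively measurable for the relevant information, are square integrable on bounded intervals, and satisfy $\mathbb E|X^i_T-\bar X_T|^2=o(T)$. Let $J^c$ be the least value of $J$ for fully informed controllers. Define

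$$
D(N,K)=\inf J-J^c,
$$

where the infimum is over all protocols of rate at most $K$ and all admissible controls. Define $D_{\rm TT}(N,K)$ in the same way for time-triggered protocols.

**Remark 1.** Channel noise can be included in the seed. A lower bound on $D$ therefore covers every encoder for an AWGN channel. A blank protocol works over such a channel at any power, provided that silence is distinguished from transmission, as it is in [1].

## III. Mean-Field Games

We first reduce the cost to a tracking error. After a lemma on the Hilbert matrix, we bound this error from below and from above. We then turn to the equilibrium property.

### A. Optimal Tracking Control

Let $g(u)=\Omega^{-1}e^{A_cu}\Omega$ and $S_t=\int_0^tg(t-s)\,dZ_s$. Given a $\mathcal G_t$-adapted estimate $\hat S_t$ with bounded second moment, consider the controls

$$
U^i_t=-\Pi(X^i_t-\hat X_t),\qquad \hat X_t=\Omega\hat S_t+\int_0^te^{A_c(t-s)}B\Pi\hat X_s\,ds.\tag{4}
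$$

**Proposition 1.** *Let Assumption 1(i) hold, and put $v^i=U^i+\Pi(X^i-\bar X)$. Then $J^c=(1-1/N)\operatorname{Tr}(P\Sigma)$, and all admissible controls satisfy*

$$
J-J^c=\limsup_{T\to\infty}\frac1{NT}\sum_i\mathbb E\int_0^T|v^i_t|_R^2\,dt.\tag{5}
$$

*The controls (4) are admissible, and for them*

$$
\sqrt{J-J^c}\le\Big(\limsup_{T\to\infty}\frac1T\int_0^T\sum_a\mu_a\mathbb E(S_{t,a}-\hat S_{t,a})^2dt\Big)^{1/2}+\frac C{\sqrt N}.\tag{6}
$$

*Proof.* Apply Itô's formula to $\sum_i|X^i-\bar X|_P^2$. The term containing $\bar U$ vanishes because $\sum_i(X^i-\bar X)=0$. The Itô correction is $(N-1)\operatorname{Tr}(P\Sigma)$. Completing the square with the Riccati equation gives (5) with the stated constant. Fully informed controllers can take $v^i=0$, so this constant is $J^c$.

Under (4), $X^i-\bar X$ is a stable Ornstein–Uhlenbeck process. Moreover $v^i=-\Pi(\bar X-\hat X)$, and

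$$
\bar X_t-\hat X_t=\Omega\Big(S_t-\hat S_t+\int_0^tg(t-s)\,d\bar W_s\Big).\tag{7}
$$

The last integral has second moment $O(1/N)$, which proves (6). ∎

### B. The Hilbert Matrix

Suppose that a packet was sent $u$ steps ago and describes a noise increment that was then $v$ steps old. That increment is now $u+v$ steps old. This is why both bounds involve the matrix

$$
H_m=\Big(\frac1{u+v}\Big)_{u,v=1}^m .
$$

Hilbert's inequality [20] states that $\|H_m\|\le\pi$. For an $m\times m$ matrix $M$, write $\sigma_s(M)=\sum_{u+v=s}M_{uv}$. Then $\operatorname{Tr}(MH_m)=\sum_{s=2}^{2m}\sigma_s(M)/s$.

**Lemma 1.** *Fix $\varphi\in[0,\pi/2)$. Write $\theta=\theta(\varphi)$, $\Theta=\Theta(\varphi)$, $H=H_m$ and $\mathsf J=(I-\theta H^2)^{-1}$. Then:*

(i) *$0\le\sigma_s(\mathsf JH)\le\Theta$ for every $s$;*

(ii) *$\operatorname{Tr}(\mathsf JH^2)\le\Theta\log2m$ and $\log\det\mathsf J\le(\varphi^2/\pi^2)\log2m$;*

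(iii) *both bounds in (ii) are equalities up to $o(\log m)$ as $m\to\infty$.*

*Proof.* Let $\mathsf H_k(x,y)$ be the $k$-th iterate of the kernel $1/(x+y)$ on $(0,\infty)$. It is decreasing in each argument and homogeneous of degree $-1$. Put $c_k=\mathsf H_k(1,1)$.

In logarithmic coordinates, $\sqrt{xy}/(x+y)$ is the convolution kernel $1/(2\cosh(t/2))$. Its Fourier transform is $\pi/\cosh\pi\xi$. Hence $c_k=\frac1{2\pi}\int_{\mathbb R}(\pi/\cosh\pi\xi)^kd\xi$, and

$$
\sum_{r\ge1}\theta^{r-1}c_{2r}=\frac12\int_{\mathbb R}\frac{dx}{\cosh^2x-\sin^2\varphi}=\Theta,\qquad \sum_{r\ge1}\frac{\theta^rc_{2r}}r=\frac{\varphi^2}{\pi^2}.\tag{8}
$$

The integral is evaluated by substituting $\tanh x$. The second identity follows by integrating the first in $\theta$.

By monotonicity, sums over intermediate indices are bounded by integrals. Thus $(H^{k-1})_{uv}\le\mathsf H_{k-1}(u,v)$ for $k\ge2$. Monotonicity and homogeneity then give

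$$
\sigma_s(H^{k-1})\le\int_0^{s-1}\mathsf H_{k-1}(x,s-1-x)\,dx=\int_0^\infty\frac{\mathsf H_{k-1}(1,y)}{1+y}\,dy=c_k .
$$

In particular $\operatorname{Tr}H^k\le c_k\log2m$. Expanding in powers of $\theta$ and using (8) proves (i) and (ii).

In the other direction, $u(H^k)_{uu}$ is at least the integral defining $c_k$ with its variables restricted to $[1/u,m/u]$. Summing over $\log m\le u\le m/\log m$ gives $\operatorname{Tr}H^k\ge(c_k-o(1))\log m$. Dominated convergence in the power series proves (iii). ∎

### C. A Lower Bound for All Protocols

Consider a window that starts at a deterministic time $t_0$ and consists of $n$ cells $(t_{j-1},t_j]$ of length $\Delta$. Let $z^i_j$ be the increment of $W^i$ over cell $j$, divided by $\sqrt\Delta$. Let $\mathcal B$ be generated by $\mathcal F_{t_0}$ and the whole path of $Z$. Define

$$
\zeta^i_{j,a}=\sum_{s=1}^j\frac{z^i_{s,a}}{j-s+2},\qquad \Phi_{j,a}=\sum_i\big\|\mathbb E[\zeta^i_{j,a}\mid\mathcal B\vee\mathcal G_{t_j}]\big\|_2^2,\qquad \Phi_a=\sum_{j=1}^n\Phi_{j,a}.
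$$

The quantity $\Phi_{j,a}$ plays the role of the Fisher information of the broadcasts about $Z$.

**Lemma 2.** *Let $\nu$ be the expected number of packets in the window. For every protocol, every $\varphi\in[0,\pi/2)^d$ and every $\eta\in(0,1]$,*

$$
\sum_a\theta_a\Phi_a\le(1+\eta)\Big[\nu\Big(2\log N+\frac{|\varphi|^2}{\pi^2}\log2n\Big)+8n\Big]+\frac{8\nu}\eta .\tag{9}
$$

*For a time-triggered protocol, $\Phi_a\le\nu\log2n$ for every $a$.*

*Proof.* **Step 1: Reduction to one agent.** Fix $i$ and drop it from the notation. Let $\gamma_r$ indicate that agent $i$ sends at least one packet in cell $r$. Let $\tau_r$ be the last such cell up to $r$, or zero if there is none.

Let $\mathcal I_r$ be generated by $\mathcal B$, the noises of all other agents, $\gamma_1,\dots,\gamma_r$, and the path of $W^i$ up to $t_{\tau_r}$. This is a filtration, and the increments of $W^i$ after $t_r$ are independent of $\mathcal I_r$. Also $\mathcal G_{t_r}\subset\mathcal I_r$, since agent $i$ is silent between $t_{\tau_r}$ and $t_r$ and all other outcomes can be computed. We may therefore bound the contribution of agent $i$ to $\Phi_{j,a}$ by conditioning on $\mathcal I_j$.

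Define

$$
x_{r,a}=(z_{r,a},z_{r-1,a},\dots,z_{\tau_{r-1}+1,a},0,\dots,0)'\in\mathbb R^n,\qquad V_r=\big(\sqrt{\theta_a}\,H_nx_{r,a}\big)_{a\le d}.
$$

For $r\le j$, the part of $\zeta_{j,a}$ from cells after $r$ is independent of $\mathcal I_r$. The part from cells up to $\tau_{r-1}$ is $\mathcal I_{r-1}$-measurable. What remains is entry $j-r+1$ of $H_nx_{r,a}$. By orthogonality of martingale increments, agent $i$ contributes at most

$$
\sum_{r=1}^n\big\|\mathbb E[V_r|\mathcal I_r]-\mathbb E[V_r|\mathcal I_{r-1}]\big\|_2^2\tag{10}
$$

to the left side of (9).

On $\{\gamma_r=1\}$ we have $\mathbb E[V_r|\mathcal I_r]=V_r$. On $\{\gamma_r=0\}$ this conditional mean equals an $\mathcal I_{r-1}$-measurable vector $y_r$. Let $q_r=\mathbb P(\gamma_r=1|\mathcal I_{r-1})$. Replacing $\mathbb E[V_r|\mathcal I_{r-1}]$ by $(1-q_r)y_r$ can only increase (10). Its $r$-th term is thus at most

$$
(1+\eta)\,\mathbb E\big[\gamma_r|V_r|^2\big]+(1+1/\eta)\,\mathbb E\big[q_r(1-q_r)|y_r|^2\big].\tag{11}
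$$

**Step 2: Information in silence.** Consider a silent run beginning after cell $\tau$, where $\tau=0$ or $\gamma_\tau=1$. Condition on $\mathcal I_\tau$. Let $G_r$ be the probability of silence in cells $\tau+1,\dots,r$, so that $G_r=G_{r-1}(1-q_r)$ along the run.

A standard Gaussian vector conditioned on an event of probability $G$ has a mean $w$ with $|w|^2\le2\log(1/G)$. Indeed, Jensen's inequality gives $e^{|w|^2}\le e^{|w|^2/2}/G$. Since $\|\sqrt{\theta_a}H_n\|\le1$, it follows that $|y_r|^2\le2\log(1/G_r)$. Using $-(1-q)\log(1-q)\le1$, we obtain

$$
\begin{aligned}
\sum_{r>\tau}G_{r-1}q_r(1-q_r)|y_r|^2&\le2\sum_{r>\tau}(G_{r-1}-G_r)\Big(1+\log\frac1{G_{r-1}}\Big)\\
&\le2\int_{G_n}^1\Big(1+\log\frac1u\Big)du\le4(1-G_n).
\end{aligned}
$$

Here $1-G_n$ is the probability that the run ends with a packet inside the window. Summed over runs and agents, the second terms in (11) are therefore at most $8\nu/\eta$.

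**Step 3: Information in packets.** Fix $r$, and replace the random number of retained entries in $x_{r,a}$ by a deterministic number $k$. The resulting vectors $V^{(k)}$ form a martingale in $k$, which we extend to $k=n$ with independent Gaussian entries. Apply Doob's $L^2$ inequality to the submartingale $\exp(|V^{(k)}|^2/4)$. With Lemma 1(ii), this gives

$$
\mathbb Ee^{|V_r|^2/2}\le4\prod_a\det(I-\theta_aH_n^2)^{-1/2}\le4(2n)^{|\varphi|^2/(2\pi^2)}.
$$

Put $\lambda=\log N+\frac{|\varphi|^2}{2\pi^2}\log2n$. Since $x\le\lambda+e^{x-\lambda}$ for all real $x$,

$$
\mathbb E[\gamma_r|V_r|^2]\le2\lambda\,\mathbb E\gamma_r+8/N .
$$

Summing over the $n$ cells and $N$ agents proves (9).

For a time-triggered protocol, $\gamma_r$ is $\mathcal I_{r-1}$-measurable, because one can simulate the broadcasts until agent $i$ is first called. The unrevealed increments therefore remain standard Gaussian given $\mathcal I_{r-1}$. Apply (10) with $H_nx_{r,a}$ in place of $V_r$. Its $r$-th term is at most $\mathbb E\gamma_r\cdot\operatorname{Tr}H_n^2\le\mathbb E\gamma_r\cdot\log2n$. ∎

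**Theorem 1.** *Under Assumption 1,*

$$
\liminf_{N\to\infty}\frac{K\,D(N,K)}{\log K}\ge c(\beta),\qquad \liminf_{N\to\infty}\frac{K\,D_{\rm TT}(N,K)}{\log K}\ge\sum_a\mu_a .
$$

*Proof.* It suffices to treat sequences of protocols and controls whose excess cost $\mathcal D=J-J^c$ is $O(\log K/K)$. Set $\Delta=1/K$, $n=\lfloor K/\log K\rfloor$ and $\ell=n\Delta$. Then $\ell\to0$ and $\log n\sim\log K$.

Use the windows starting at $t_0=s+k\ell$, where $s\in[0,\Delta)$ and $0\le k<k_0$. Let $\langle\cdot\rangle$ denote the uniform average over $s$, $k$, the cell index $j$ and the agent $i$. The times $t_j$ are then uniform on an interval of length $k_0\ell$. By (5) and the rate constraint, we can choose $k_0$ so large that

$$
\langle\nu\rangle\le n+1,\qquad \frac1{Nk_0\ell}\sum_i\mathbb E\int_0^{k_0\ell+\Delta}|v^i_t|_R^2\,dt\le\mathcal D+\frac1K .
$$

**Step 1: From control to estimation.** Since $\bar U=\bar v$, within a window

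$$
\bar X_t=e^{A(t-t_0)}\bar X_{t_0}+\Omega S^\circ_t+r_t,
$$

where

$$
S^\circ_t=\int_{t_0}^t\Omega^{-1}e^{A(t-s)}\Omega\,dZ_s,\qquad r_t=\int_{t_0}^te^{A(t-s)}(B\bar v_s\,ds+\Omega\,d\bar W_s).
$$

The remainder satisfies

$$
\langle\mathbb E|r_{t_j}|^2\rangle\le C\ell^2(\mathcal D+1/K)+C\ell/N=o(\log K/K).
$$

The vector $v^i_t+\Pi r_t+\Pi\Omega S^\circ_t$ is measurable with respect to $\mathcal F_{t_0}\vee\mathcal G_t\vee\sigma(Y^i)$. The columns of $R^{1/2}\Pi\Omega$ are orthogonal, with squared norms $\mu_a$. Projecting onto the nonzero columns gives estimates $\hat S^i_{j,a}$ of $S^\circ_{t_j,a}$ based on this information. We take the estimate zero when $\mu_a=0$. The averaged errors $\mathsf e_a=\langle\mathbb E(S^\circ_{t_j,a}-\hat S^i_{j,a})^2\rangle$ then satisfy

$$
\sum_a\mu_a\mathsf e_a\le\mathcal D+o(\log K/K).\tag{12}
$$

**Step 2: A van Trees inequality.** Define

$$
\Xi=\sum_{s=1}^j\frac{\big(\Gamma^{-1}(Z_{t_s}-Z_{t_{s-1}})\big)_a}{(j-s+2)\sqrt\Delta}-\sum_{k=1}^N\zeta^k_{j,a}.
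$$

This Gaussian variable is uncorrelated with every increment of every $Y^k$ and with all noises before $t_0$. It is thus independent of $\mathcal F_{t_0}\vee\sigma(Y^1,\dots,Y^N)$, and in particular of $\hat S^i_{j,a}$. Hence

$$
\mathbb E\big[(S^\circ_{t_j,a}-\hat S^i_{j,a})\Xi\big]=\mathbb E[S^\circ_{t_j,a}\Xi]=(1+O(\ell))\sqrt\Delta\sum_{s=2}^{j+1}\frac1s .\tag{13}
$$

The error in (13) is measurable with respect to $\mathcal A=\mathcal B\vee\mathcal G_{t_j}\vee\sigma(W^i)$. We may therefore replace $\Xi$ on the left by $\mathbb E[\Xi|\mathcal A]$.

Given $\mathcal B\vee\mathcal G_{t_j}$, the processes $W^1,\dots,W^N$ are independent. This follows by induction on the ticks: given $\mathcal B$ and the earlier outcomes, each outcome is a function of one of these processes.

Consequently the variables $\mathbb E[\zeta^k_{j,a}|\mathcal A]$ are orthogonal, and for $k\ne i$ they are unchanged if $W^i$ is removed from $\mathcal A$. They are also orthogonal to the first sum in $\Xi$. That sum and $\zeta^i_{j,a}$ have bounded variance, so

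$$
\|\mathbb E[\Xi|\mathcal A]\|_2^2\le C+\Phi_{j,a}.
$$

Average (13) and apply the Cauchy–Schwarz inequality. With $f_a=\langle\Phi_a\rangle/(n\log K)$, the result is

$$
\mathsf e_a\ge\frac{(1-o(1))\log^2K}{K(C+f_a\log K)}.\tag{14}
$$

**Step 3: Optimization.** Lemma 2 with all $\varphi_a=\pi/4$ shows that the $f_a$ are bounded. Pass to a subsequence on which they converge, and use the same symbols for the limits. Average (9), divide by $n\log K$, let $N\to\infty$, and then let $\eta\to0$. This yields

$$
\sum_a\big(\theta(\varphi_a)f_a-\varphi_a^2/\pi^2\big)\le2/\beta\qquad\text{for all }\varphi\in[0,\pi/2)^d .
$$

Choose $\varphi_a$ with $\Theta(\varphi_a)=\max(f_a,1)$. By (3), $\sum_a\mathcal E(\varphi_a)\le1/\beta$, so $\varphi$ is feasible in (2). Now (12) and (14) give

$$
\liminf\frac{K\mathcal D}{\log K}\ge\sum_a\frac{\mu_a}{\Theta(\varphi_a)}\ge c(\beta).
$$

For time-triggered protocols, Lemma 2 gives $f_a\le1$, which proves the second claim. ∎

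### D. An Optimal Scheduling Policy

Step 3 of Lemma 2 suggests that, given that an agent transmits, its recent noise should have covariance $(I-\theta_aH^2)^{-1}$ in coordinate $a$. We first build a rejection test that produces this covariance on one range of time scales.

**Lemma 3.** *Fix $\varphi\in[0,\pi/2)^d$ and $\alpha>\sum_a\mathcal E(\varphi_a)$. Put $H=H_m$, $b=m\lceil\log m\rceil$ and $p=m^{-\alpha}$. Let $z$ be standard Gaussian in $(\mathbb R^m)^d$. For large $m$ there is an even, compactly supported function $\chi:(\mathbb R^m)^d\to[0,1]$ with $\mathbb E\chi(z)=p$ and the following properties. The matrix $\Psi=\mathbb E[\chi(z)zz']/p$ is block diagonal, with blocks $\Psi_a$, and as $m\to\infty$,*

$$
\operatorname{Tr}(H\Psi_aH)=(\Theta_a+o(1))\log m,\qquad \sum_{s=1}^b\frac{\rho_{s,a}^2}s=o(\log m),\tag{15}
$$

*where $\rho_{s,a}=1-\sigma_s(\Psi_aH)/\Theta_a$.*

*Proof.* Let $\mathsf J_a=(I-\theta_aH^2)^{-1}$, so that $\|\mathsf J_a\|\le1/\cos^2\varphi_a$. Let $\mathbb Q$ be the centered Gaussian law whose $d$ blocks are independent with covariances $\mathsf J_a$. Its density $\Lambda$ with respect to the standard Gaussian law satisfies

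$$
\log\Lambda(x)=\tfrac12\sum_a\big(\theta_a|Hx_a|^2-\log\det\mathsf J_a\big).
$$

By Lemma 1 and (3), the $\mathbb Q$-mean of $\log\Lambda$ is $(\sum_a\mathcal E(\varphi_a)+o(1))\log m$. Its variance is $\frac12\sum_a\theta_a^2\operatorname{Tr}[(H^2\mathsf J_a)^2]=O(\log m)$. The $\mathbb Q$-mean of $|x|^2$ is $O(m)$. Hence the set $E=\{\Lambda\le m^\alpha/2,\ |x|\le m\}$ satisfies $\mathbb Q(E)\to1$.

Put $\chi=p\Lambda\mathbf 1_E/\mathbb Q(E)$. For large $m$ it is at most one, and its mean is $p$. It is even in each block separately, so $\Psi$ is block diagonal.

The matrix $\Psi$ is the second moment of $\mathbb Q(\cdot|E)$. The Cauchy–Schwarz inequality, applied in each unit direction, gives $\|\Psi_a-\mathsf J_a\|=O(\mathbb Q(E^c)^{1/2})\to0$. Since $\operatorname{Tr}H^2\le\log2m$, the first part of (15) follows from Lemma 1.

Let $\rho^\circ_s=1-\sigma_s(\mathsf J_aH)/\Theta_a$. By Lemma 1, $0\le\rho^\circ_s\le1$, and so

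$$
\sum_{s\le b}\frac{(\rho_s^\circ)^2}s\le\sum_{s\le b}\frac1s-\frac{\operatorname{Tr}(\mathsf J_aH^2)}{\Theta_a}=o(\log m).
$$

Finally, $\sum_s\sigma_s(M)^2/s\le\operatorname{Tr}(M'M)$ for every matrix $M$. For $M=(\Psi_a-\mathsf J_a)H$ this is $o(\log m)$, which proves the second part of (15). ∎

The protocol below applies this test at every level of a tree of time intervals, so that each packet informs all time scales at once. A small share of the budget is spent on polling, which centers the tests.

**Theorem 2.** *Under Assumption 1 there are blank protocols, in which every agent has expected rate at most $K/N$, and controls of the form (4), such that*

$$
J-J^c\le(c(\beta)+o(1))\frac{\log K}K .
$$

*Consequently (1) holds, and it remains true if only blank protocols are allowed. Moreover,*

$$
D_{\rm TT}(N,K)=\Big(\sum_a\mu_a+o(1)\Big)\frac{\log K}K .
$$

*Proof.* By (6), it suffices to estimate $S_t$. Steps 1–5 allow real vectors to be delivered instantly. Step 6 removes this idealization.

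Let $\varphi$ attain the minimum in (2). Fix $\eta,\kappa\in(0,1/4)$ and put $\alpha=1/(\beta(1-\kappa/2))$. Then $\alpha>1/\beta\ge1$, so Lemma 3 applies. Fix $m$ so large that $bp<1$. Until the end of Step 5, $C$, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $\eta,\kappa,m$ fixed. Set

$$
\Delta=\frac{(\log K)^{3/4}}K,\qquad T_l=b^l\Delta,\qquad L=\max\{l:T_l\le K^{-\kappa}\}.
$$

Note that $L\le\log K/\log m$. For $0\le l\le L$, partition time into *level-$l$ blocks* of length $T_l$. A block of positive level has $b$ children. Blocks of level $0$ are *leaves*, and blocks of level $L$ are *top blocks*.

**Step 1: Polling.** Let $N_0=\lceil\eta K\Delta\rceil$, and form $M=\lfloor N/(2N_0)\rfloor$ disjoint groups of $N_0$ agents. At each leaf boundary, the next group in cyclic order reports. Each of its members sends, in one packet, all leaf increments of $Y^i$ since its previous report.

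At time $t$, estimate the increment of $Z$ over each completed leaf by the average of the reports received for it. Call these estimates $Z^{[t]}$. The *polling errors* are the true increments minus the estimated ones. They are centered Gaussian and independent across leaves and coordinates. For the $r$-th most recent leaf, each coordinate has variance

$$
\frac\Delta{N_0\min(r,M)}\le\frac1{\eta Kr}+\frac{4\Delta}N\mathbf 1_{\{r>M\}}.\tag{16}
$$

Since $K=O(N)$, we have $b^L\le M$ for large $N$. The last term is therefore absent within a top block.

**Step 2: The cascade.** Take a further

$$
N'=\big\lfloor(1-2\eta)K\Delta\,p^{-L}\log K\big\rfloor
$$

agents. They are available, because $p^{-L}\le K^{(1-\kappa)\alpha}$ and $(1-\kappa)\alpha<1/\beta$ imply $N'=o(N)$.

Let $I$ be a block of level $l<L$. Call it *active* if it has at least $m+1$ earlier siblings. At the start $t_I$ of an active block, each of the $N'$ agents forms a vector $x^i_I\in(\mathbb R^m)^d$. Its entry $(a,v)$ is the increment of $Y^i_a-Z^{[t_I]}_a$ over the sibling $v+1$ places before $I$, divided by $\sqrt{T_l}$. The agent *passes* $I$ with probability $\chi(x^i_I)$. It passes an inactive block with probability $p$.

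At the start of a leaf, an agent that has passed all $L$ blocks of level below $L$ containing that leaf transmits with probability $1/\log K$. Its packet contains the vectors $x^i_I$ of the active blocks among them. All coins are independent.

Let $\mathcal P$ be generated by $Z$ and the noises of the polled agents. Given $\mathcal P$, the $N'$ agents are independent and identically distributed. Write

$$
x^i_I=z^i_I+e_I,
$$

where $z^i_I$ is standard Gaussian and $e_I$ is the $\mathcal P$-measurable vector of normalized polling errors. The test skips the most recent sibling, so by (16) each entry of $e_I$ has variance at most $1/(\eta KT_l)$. The tests belonging to one leaf use disjoint time intervals, and are therefore independent given $\mathcal P$.

The Gaussian convolutions

$$
\pi_0(e)=\frac{\mathbb E\chi(z+e)}p,\qquad \psi(e)=\frac{\mathbb E[\chi(z+e)(z+e)]}p
$$

have bounded derivatives of all orders. The first is even and the second is odd. Differentiating the Gaussian density at $e=0$ gives

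$$
|\pi_0(e)-1|\le C|e|^2,\qquad|\psi(e)|\le C|e|,\qquad|\psi(e)-\Psi e|\le C|e|^3.\tag{17}
$$

For a leaf $\lambda$, let $\Upsilon_\lambda$ be the sum of $|e_I|^2$ over the active blocks containing it. It is a sum of squares of centered Gaussian variables, and $\mathbb E\Upsilon_\lambda=O(1/(K\Delta))$. Minkowski's inequality gives $\|\Upsilon_\lambda\|_k\le2k\,\mathbb E\Upsilon_\lambda$ for every integer $k\ge1$. Expanding the exponential, we get, for each fixed $C$ and $q$,

$$
\|e^{C\Upsilon_\lambda}-1\|_q=O(1/(K\Delta)).\tag{18}
$$

By (17), any product of factors $\pi_0(e_I)$ over distinct active blocks containing $\lambda$ differs from one by at most $e^{C\Upsilon_\lambda}-1$.

It follows that the expected number of cascade packets in a level-$l$ block is $(1+o(1))n_l$, where

$$
n_l=\frac{N'p^Lb^l}{\log K}=(1-2\eta+o(1))KT_l .
$$

Including polling, the total rate is at most $(1-\eta/2)K$ for large $N$.

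**Step 3: The estimator.** For an active level-$l$ block $I$, put

$$
F_I=\frac1{n_l}\sum_{\text{cascade packets in }I}x^{i}_I,
$$

where $i$ is the sender of the packet. Then $\mathbb E[F_I|\mathcal P]=w_I\psi(e_I)$. Here $w_I$ is the average, over the leaves of $I$, of the product of $\pi_0(e_{I'})$ over the other active blocks $I'$ containing the leaf. By (17), (18) and Hölder's inequality,

$$
\big\|\mathbb E[F_I|\mathcal P]-\Psi e_I\big\|_2=O\big((K\Delta)^{-1}(KT_l)^{-1/2}\big).\tag{19}
$$

Fix $t$. For each $l<L$, number the earlier siblings of the level-$l$ block containing $t$ backwards, as $I_{l,1},I_{l,2},\dots$. Together these blocks partition the completed leaves of the current top block. Call level $l$ *ready* if it has at least $2m+1$ such siblings. In that case $I_{l,1},\dots,I_{l,m}$ are active.

Let $e^t_I$ be defined like $e_I$, but with $Z^{[t]}$ in place of $Z^{[t_I]}$. The difference $e_I-e_I^t$ is publicly known. Let $S^{[t]}$ be the sum, over completed leaves, of the estimated increment multiplied by $g(t-s)$, where $s$ is the start of the leaf. With $h_u$ the $u$-th column of $H$, define

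$$
\hat S_{t,a}=S^{[t]}_a+\frac1{\Theta_a}\sum_{l\text{ ready}}\sqrt{T_l}\sum_{u=1}^mh_u'\Big(F_{I_{l,u}}-\Psi\big(e_{I_{l,u}}-e^t_{I_{l,u}}\big)\Big)_a .\tag{20}
$$

The vector in the large parentheses splits as

$$
\Psi e_I^t+\big(\mathbb E[F_I|\mathcal P]-\Psi e_I\big)+\big(F_I-\mathbb E[F_I|\mathcal P]\big).\tag{21}
$$

By (19), the middle terms contribute to (20) a total $L^2$ norm of order $LK^{-1/2}/(K\Delta)$. This is $o(\sqrt{\log K/K})$. We bound the other two parts separately.

**Step 4: Remaining polling error.** The difference $S_t-S^{[t]}$ is the sum of the polling errors weighted by $g$, up to a term of second moment $O(\Delta)=o(\log K/K)$.

Consider first the leaves before the current top block. By (16) and the exponential decay of $g$, their contribution has time-averaged second moment at most

$$
C_0\frac{1+\log(1/T_L)}{\eta K}+\frac{C_0}N=\Big(\frac{C_0\kappa}\eta+o(1)\Big)\frac{\log K}K,
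$$

where $C_0$ depends only on $g$.

Within the current top block we may replace $g$ by the identity, at a mean-square cost $O(T_L^2\log K/K)$. Now subtract the first terms of (21). Entry $v$ of $e^t_{I_{l,u}}$ refers to the block $I_{l,u+v+1}$. At a ready level, the polling error over $I_{l,s+1}$ is therefore left with the coefficient $\rho_{s,a}$. For $s\ge1$, this error has variance at most $1/(\eta Ks)$.

The error over $I_{l,1}$ keeps the coefficient one. Its time-averaged variance is at most

$$
\frac1{\eta Kb^l}\sum_{r_0=0}^{b^l-1}\ \sum_{r=r_0+1}^{r_0+b^l}\frac1r\le\frac2{\eta K}.
$$

A level fails to be ready for a fraction $(2m+1)/b$ of the time. Polling errors over disjoint blocks are independent. The time-averaged total in coordinate $a$ is thus at most

$$
\frac L{\eta K}\Big(2+\sum_{s\le b}\frac{\rho_{s,a}^2}s+\frac{2m+1}b(1+\log2m)\Big)\le\frac{\varepsilon_m}\eta\,\frac{\log K}K .
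$$

By (15), $\varepsilon_m\to0$ as $m\to\infty$ for fixed $\kappa$.

**Step 5: Fluctuation of the cascade.** Fix a coordinate $a$ and one cascade agent $i$. Let $\mathbf 1_\lambda$ indicate that it transmits in leaf $\lambda$. For $\lambda\subset I_{l,u}$, with $l$ ready and $u\le m$, put

$$
y_\lambda=\frac{\sqrt{T_l}\,h_u'(x^i_{I_{l,u}})_a}{\Theta_an_l}.
$$

By conditional independence of the agents, the last terms of (21) contribute a second moment of at most $N'\,\mathbb E(\sum_\lambda\mathbf 1_\lambda y_\lambda)^2$.

For the diagonal terms, use (18) and the fact that $e\mapsto\mathbb E[\chi(z+e)(z+e)(z+e)']/p$ is bounded and Lipschitz. Their sum is

$$
\sum_{l\text{ ready}}\frac{T_l}{n_l}\,\frac{\operatorname{Tr}(H\Psi_aH)+o(1)}{\Theta_a^2}\le\frac{1+\varepsilon_m+o(1)}{(1-2\eta)\Theta_a}\,\frac{\log K}K,
$$

by (15), after enlarging $\varepsilon_m$ if necessary.

For the off-diagonal terms, take $\lambda\ne\lambda'$, and let $h<L$ be the highest level at which they lie in different blocks. Discard their two tests at level $h$. There remain $L-1-h$ shared tests and $h$ further tests for each leaf. These use pairwise disjoint time intervals. By (17) and (18),

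$$
\mathbb E[\mathbf 1_\lambda\mathbf 1_{\lambda'}]\le C\,p^{L-1+h}/\log^2K .
$$

For given $\lambda$ and $h$ there are at most $b^{h+1}$ such leaves $\lambda'$. Since $bp<1$,

$$
\sum_{\lambda'\ne\lambda}\mathbb E[\mathbf 1_\lambda\mathbf 1_{\lambda'}]\le Cp^L/\log^2K .
$$

The compact support of $\chi$ gives $y_\lambda^2\le CT_l/n_l^2$ whenever $\mathbf 1_\lambda=1$. Using $2|y_\lambda y_{\lambda'}|\le y_\lambda^2+y_{\lambda'}^2$, the off-diagonal terms sum to at most

$$
C\sum_{l<L}\frac{N'b^lp^L}{\log^2K}\frac{T_l}{n_l^2}=\frac C{\log K}\sum_{l<L}\frac{T_l}{n_l}=O(1/K).
$$

Combine Steps 3–5 by Minkowski's inequality. The time-averaged mean-square error in coordinate $a$, multiplied by $K/\log K$, has upper limit at most

$$
\Big(\sqrt{\frac{1+\varepsilon_m}{(1-2\eta)\Theta_a}}+\sqrt{\frac{\varepsilon_m}\eta}+\sqrt{\frac{C_0\kappa}\eta}\Big)^2 .
$$

Let $m\to\infty$, then $\kappa\to0$, and then $\eta\to0$. The bound tends to $1/\Theta_a$. A diagonal choice of parameters gives the constant $\sum_a\mu_a/\Theta_a=c(\beta)$.

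**Step 6: Blank packets.** Fix $N$ and all parameters. Messages have bounded dimension and uniformly bounded fourth moments. We can therefore quantize them to finitely many values with uniformly small mean-square error.

The estimate (20) is linear in the polling reports, with uniformly summable coefficients. It involves a bounded number of cascade messages, each of which is bounded. The probability that quantization changes a given test tends to zero uniformly, because $z^i_I$ has a bounded density and translation is continuous in $L^1$. Hence fine quantization changes the error and the rate by arbitrarily small amounts. Step 2 left slack in the rate.

Reserve two short frames at the start of each leaf, the first for polling and the second for the cascade. An agent conveys the $k$-th quantized value by sending one blank packet at its $k$-th tick in the frame. Use $\hat S_t=0$ during the frames. Since $\mathbb E|S_t|^2$ is bounded, this costs arbitrarily little as $\delta\to0$. Finally, assign the roles by a public uniform permutation, which equalizes the agents' expected rates.

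**Step 7: The time-triggered case.** Use Step 1 alone, with $\Delta=1/K$, $N_0=1$, real-valued messages and $\delta\to0$. Since $g(0)$ is the identity, the weighted error is at most

$$
\sum_{r\ge1}\frac{\operatorname{Tr}\big(g(r\Delta)'\operatorname{diag}(\mu)\,g(r\Delta)\big)}{Kr}+O\Big(\frac1K+\frac1N\Big)=\Big(\sum_a\mu_a+o(1)\Big)\frac{\log K}K .
$$

Theorem 1 supplies both matching lower bounds. ∎

### E. $\epsilon$-Nash Equilibrium

As in [1], the communication protocol is fixed and agents deviate in their controls. A deviating agent is given full information.

**Definition 1.** Admissible controls $(U^1,\dots,U^N)$ form an *$\epsilon$-Nash equilibrium* for a protocol if

$$
J_i(U^i,U^{-i})\le J_i(V,U^{-i})+\epsilon
$$

for every $i$ and every admissible $\mathcal F_t$-adapted control $V$.

**Theorem 3.** *Under Assumption 1, the controls of Theorem 2 form an $\epsilon_N$-Nash equilibrium for their protocol, with $\epsilon_N=O(\log K/K)$.*

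*Proof.* The protocol acts on the processes $Y^j$, which do not depend on any control. A deviation by agent $i$ therefore leaves $\hat X$ and all other agents unchanged.

Let $\bar X^{-i}$ be the mean state of the others, and let $u=-\Pi(\bar X^{-i}-\hat X)$ be their mean control. Write $[f]_T=(\frac1T\mathbb E\int_0^T|f|_R^2\,dt)^{1/2}$. Formula (7), applied to these $N-1$ agents, gives $\limsup_T[u]_T^2=O(\log K/K)$.

For a control $V$ of agent $i$, put $\xi=X^i-\bar X^{-i}$ and $w=V+\Pi\xi$. Then

$$
d\xi=(A_c\xi+Bw-Bu)\,dt+\Omega\,d(W^i-\bar W^{-i}).
$$

Itô's formula and admissibility give

$$
\tilde J_T(V):=\frac1T\mathbb E\int_0^T(|\xi|_Q^2+|V|_R^2)\,dt=\frac{N\operatorname{Tr}(P\Sigma)}{N-1}+[w]_T^2-\frac2T\mathbb E\int_0^T\xi'PBu\,dt+o(1)
$$

as $T\to\infty$. The process $\xi$ is the sum of a process that does not depend on $V$ and the output of a stable filter driven by $w$. Hence, for some $a_T$ independent of $V$,

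$$
\big|\tilde J_T(V)-a_T-[w]_T^2\big|\le C[w]_T[u]_T+o(1).
$$

It follows that $\tilde J_T(V)\ge a_T-C[u]_T^2-o(1)$. For $V=U^i$ we have $w=u$, so $\tilde J_T(U^i)\le a_T+C[u]_T^2+o(1)$. With $\tilde J=\limsup_T\tilde J_T$, we conclude that

$$
\tilde J(U^i)\le\tilde J(V)+O(\log K/K).
$$

Finally, $X^i-\bar X=(1-1/N)\xi$ implies $(1-1/N)^2\tilde J\le J_i\le\tilde J$. Since $\tilde J(U^i)=O(1)$ and $1/N=O(1/K)$, the claim follows. ∎

Theorem 1 applies to all admissible controls, whether or not they are in equilibrium. Formula (1) is therefore also the least excess cost among $\epsilon_N$-Nash equilibria.

## IV. Numerical Values

For scalar agents, (2) reduces to the equation $\varphi(\tan\varphi-\varphi)=2\pi^2/\beta$. Theorems 1 and 2 then give

$$
\lim_{N\to\infty}\frac{D_{\rm TT}(N,K)}{D(N,K)}=\frac{2\varphi}{\sin2\varphi}.
$$

This ratio does not depend on the plant, the cost weights or the noise intensities. Table II lists values of the formula; they are not simulation results.

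| $\beta$ | $\varphi$ | Gain from event triggering |
|---|---|---|
| $1$ | $1.503$ | $22.1$ |
| $1/2$ | $1.534$ | $41.9$ |
| $1/4$ | $1.552$ | $81.4$ |

*Table II. Limiting gain for scalar agents.*

For example, let $A=0$ and $B=Q=R=\Sigma=1$, so that $\mu_1=1$. Suppose each agent may send $f$ packets per unit time on average. The least excess cost is then asymptotic to $\log N/(\Theta fN)$ with $\Theta\approx22.1$. The best time-triggered design gives $\log N/(fN)$.

## V. Conclusion

For identical linear quadratic agents with common noise, we have found the leading term of the optimal tradeoff between consensus cost and packet rate, for $K=N^{\beta+o(1)}$ with $0<\beta\le1$ and $K=O(N)$. The constant is governed by the spectrum of the Hilbert matrix. It is attained by a multiscale scheduler with blank packets, under controls that form an approximate Nash equilibrium.

The result is asymptotic, and we give no rate for the $o(1)$ term. It relies on an arbitrarily fine clock, error-free detection of silence, and agents that follow the communication protocol. Coarse clocks, heterogeneous agents and strategic reporting are not covered.
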